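# A short proof of the error estimates for block stochastic gradient descent under the power-type source condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the variance and mean squared error estimates of Wang, Chen, Cheng and Jiang for block stochastic gradient descent (Block SGD). One energy inequality, in a norm with a moving spectral cut-off, bounds the variance by the residuals of the deterministic mean iteration. No recursion for the random residuals has to be solved. With constants independent of the batch size, the published estimates are false for some parameters. We prove each of them for exactly those parameters for which it is true, and give replacements that hold for all parameters.

**Keywords:** stochastic gradient descent; ill-posed problems; convergence rates; power-type source condition; energy inequality

## 1. Introduction

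An iterative method for an ill-posed equation can converge arbitrarily slowly, so error estimates require a source condition [2]. For a stochastic method, one must also control the variance caused by sampling. This paper simplifies that part of the analysis.

Let $\mathcal X$ be a Hilbert space and let $\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_l$ be an orthogonal sum, with projections $Q_i$ and finite dimensions $r_i\ge1$. Let $A:\mathcal X\to\mathcal Y$ be bounded and linear, and put $A_i=Q_iA$. We seek $x^\dagger$ from
$$y^\delta=Ax^\dagger+\xi,\qquad \|\xi\|=\delta .$$
Starting from $x_1^\delta=x_1$, Block SGD draws independent uniform indices $i_j\in\{1,\dots,l\}$ and sets
$$x_{j+1}^\delta=x_j^\delta-\frac{\eta_j}{r_{i_j}}A^*Q_{i_j}(Ax_j^\delta-y^\delta).\tag{1.1}$$

For $r_i\equiv1$, Jin and Lu [3] bounded the variance by the past mean squared residuals. They then derived a recursion of Volterra type for these residuals, solved it with a Gronwall-type lemma, and substituted the result back. Jahn and Jin [4] obtained better exponents by induction on a similar recursion, with constants depending on $\dim\mathcal Y$. Volterra inequalities also underlie the constant step-size analyses [7, 8]. Mini-batches and general source conditions are treated in [5], and an iterated bias–variance decomposition is used in [6] for operators of a special form. Wang, Chen, Cheng and Jiang [1] followed the route of [3] for (1.1). Their main result, [1, Theorem 2.5], displays the dependence on the batch size and the block number.

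Other arguments are available for constant step sizes. These include duality for the source exponent $1/2$ [9] and, for exact data, power norms [10] and a leave-one-out identity [12]. Closest to ours in method is that of Dereziński and Dong [11, Lemma 10]. They propagate a quadratic weight backwards in time by a matrix recursion, which they then analyze by induction. Cutting the spectrum at the reciprocal of the accumulated step size is also a familiar device; see [2, 13].

Here we write down an explicit weight for which the energy estimate closes in a single step (Lemma 4.2). This removes the residual recursion, the lemma needed to solve it, and the substitution back into the variance. The remaining ingredients are the classical bounds for the mean iteration and one elementary splitting of a sum. The one-step second-moment computation is that of [3], and the formula for the mean residual is used as in [4]. Both are reproved below.

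The theorem of [1] also needs a correction: for some parameters its constant cannot be independent of the batch size. Theorem 2.3 determines exactly when it can.

Section 2 states the results, Section 3 contains two scalar lemmas, and Section 4 proves the estimates. Section 5 gives the counterexamples, which are not used in the proof of the estimates.

## 2. Main results

Put
$$n=\dim\mathcal Y,\qquad \underline r=\min_i r_i,\qquad N=l\underline r\le n,\qquad z_j=x_j^\delta-\mathbb E x_j^\delta .$$
We use the two assumptions of [1]. Its further condition $\max_i r_i\le2\underline r$ is not needed.

**Assumption 2.1** (Step-size condition). *We have $\eta_j=c_0j^{-\alpha}$, where $\alpha\in(0,1)$, $c_0>0$ and $c_0\max_i\|A_i\|^2\le1$.*

**Assumption 2.2** (Source condition). *For some $p\ge0$ and $w\in\mathcal X$,*
$$x^\dagger-x_1=\bar B^pw,\qquad \bar B=\frac1l\sum_{i=1}^l\frac1{r_i}A^*Q_iA.\tag{2.1}$$

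Unless stated otherwise, $c$ depends only on $c_0$, $\|w\|$, $\|A\|$ and the exponents involved, such as $\alpha,p,s$. In particular, it is independent of $k,\delta,n,l,\underline r$.

For $s\ge0$ and $k\ge2$, the two estimates of [1, Theorem 2.5] are
$$\mathbb E\|\bar B^sz_{k+1}\|^2\le\frac c{\underline r^2}k^{-\beta_s}\ln k+\frac c{\underline r}\delta^2k^{-\min((1-2s)\alpha,\,(1+2s)(1-\alpha))},\tag{2.2}$$
$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\le ck^{-2p(1-\alpha)}+\frac{c\delta^2}{l\underline r}k^{1-\alpha}+\frac c{\underline r^2}k^{-\beta_0}\ln k+\frac c{\underline r}\delta^2k^{-\min(\alpha,1-\alpha)},\tag{2.3}$$
where $\beta_s=\min((1+2s)(1-\alpha),\,3\alpha,\,1-2s\alpha)$. To describe their range of validity, set
$$a=\frac\alpha{1-\alpha},\qquad m_s=\frac{\beta_s}{1-\alpha}=\min\big(1+2s,\,3a,\,1+(1-2s)a\big),$$
$$p_s=\tfrac12\big(1-2s+m_s-\min(a,1)\big)<1 .$$

**Theorem 2.3.** *Consider the class of problems satisfying Assumptions 2.1 and 2.2.*

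*(i) Estimate (2.2) holds on this class if and only if $p\ge p_s$ and $(s,\alpha)\ne(0,\frac12)$.*

*(ii) Estimate (2.3) holds on this class if and only if $p\le\frac12$ or $(2p+a)(2p-m_0)\ge4p-2$.*

*(iii) If $c$ may also depend on $n$, both estimates hold for all $\alpha,p,s$. For (2.2) with $(s,\alpha)=(0,\frac12)$, this requires a bound on the noise level, say $\delta\le1$.*

The condition in (ii) is satisfied, for instance, whenever $\alpha\ge\frac12$ or $p\ge1$. All positive assertions follow from the next result, which places no restriction on $p$ or $\alpha$.

**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $s\in[0,\frac12]$, $0<b\le\min(a,1)$ and $k\ge2$. Then*
$$\mathbb E\|\bar B^sz_{k+1}\|^2\le\frac{c\,l\ln k}{N^{1+2s+2p+b}}\Big(1+\frac{k^{1-\alpha}}N\Big)^{-1-\min(2s,b)}+\frac c{\underline r}\delta^2k^{-\min(\alpha,\,(1+2s)(1-\alpha))},\tag{2.4}$$
*where the last term carries an extra factor $\ln k$ if $(s,\alpha)=(0,\frac12)$. If $b<1$, then also*
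$$\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\le ck^{-2p(1-\alpha)}+\frac{c\delta^2}{l\underline r}k^{1-\alpha}+\frac{c\,l}{N^{2p+b}(N+k^{1-\alpha})}.\tag{2.5}$$

**Remark 2.5.** One place where [1] loses uniformity is the last line of its (4.36). There a term with no factor $1/\underline r$ is absorbed into a term with that factor, which makes the constant depend on $\underline r$. The qualitative conclusion of [1] survives: both terms of (2.4) tend to zero as the batch size grows.

## 3. Technical results

Fix $k\ge1$ and write
$$t_j=\sum_{i=1}^j\eta_i,\quad \tau_j=\sum_{i=j}^k\eta_i,\quad T=t_k,\quad L=\ln(k+1),\quad P_i^j(\lambda)=\prod_{h=i}^j(1-\eta_h\lambda).$$
Empty sums are $0$ and empty products are $1$. Since $c_0j^{1-\alpha}\le t_j\le c_0j^{1-\alpha}/(1-\alpha)$, we have
$$T\asymp k^{1-\alpha},\qquad \eta_j\le c(1+t_j)^{-a},\qquad \ln(1+T)\le cL.\tag{3.1}$$

The first lemma collects standard properties of the Landweber polynomials.

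**Lemma 3.1.** *For $0\le\lambda\le\min(1/c_0,\|A\|^2/N)$, $q\ge0$ and $1\le j\le k$,*
$$\lambda^qP_1^{j-1}\le\frac c{(N+t_j)^q},\qquad \lambda P_{j+1}^k\le\frac c{N+\tau_j},\qquad \lambda\sum_{i=1}^k\eta_iP_{i+1}^k\le1 .$$

*Proof.* We have $0\le P_1^{j-1}\le e^{-\lambda t_{j-1}}\le ce^{-\lambda(N+t_j)}$, and likewise $P_{j+1}^k\le ce^{-\lambda(N+\tau_j)}$. The first two bounds follow because $x^qe^{-x}$ is bounded for $x\ge0$. The last expression telescopes to $1-P_1^k$. □

**Lemma 3.2.** *Let $\nu\in[1,2]$, $q>0$ and $0<b\le\min(a,1)$. Then*
$$\sum_{j=1}^k\frac{\eta_j}{(1+t_j)^q(1+\tau_j)^\nu}\le cL\,T^{-\min(q,\nu)},\tag{3.2}$$
$$\sum_{j=1}^k\frac{\eta_j^2}{(N+t_j)(N+\tau_j)^\nu}\le\frac{cL}{N^{\nu+b}}\Big(1+\frac TN\Big)^{-\min(\nu,1+b)}.\tag{3.3}$$
*The factor $L$ can be omitted in (3.2) if $\max(q,\nu)>1$, and in (3.3) if $b<\nu=1$.*

*Proof.* One of $t_j,\tau_j$ is at least $T/2$. For nonincreasing $F,G\ge0$, comparison of sums with integrals therefore gives
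$$\sum_{j=1}^k\eta_jF(t_j)G(\tau_j)\le G(T/2)\int_0^TF+F(T/2)\int_0^TG .$$
For $F=(1+t)^{-q}$ and $G=(1+t)^{-\nu}$, both terms are at most $cT^{-\min(q,\nu)}\int_0^T(1+t)^{-\max(q,\nu)}dt$. This proves (3.2).

For (3.3), use (3.1) and take $F=(1+t)^{-b}(N+t)^{-1}$ and $G=(N+t)^{-\nu}$. Put $u=T/N$. The integral of $F$ is at most $\int_0^\infty t^{-b}(N+t)^{-1}dt=cN^{-b}$ if $b<1$, and at most $cL/N$ if $b=1$. The integral of $G$ is at most $N^{1-\nu}\ln(1+u)$. Hence the sum is at most
$$\frac c{N^{\nu+b}}\Big(\frac{L}{(1+u)^\nu}+\frac{u^{-b}\ln(1+u)}{1+u}\Big),$$
where $L$ is needed only if $b=1$. Finally, $u^{-b}\ln(1+u)$ is bounded both by $c$ and by $cL(1+u)^{-b}$. □

## 4. Proof of main results

We first absorb the block sizes into the operator. Put
$$D=\sum_ir_i^{-1/2}Q_i,\qquad S=DA,\qquad \zeta=D\xi,\qquad \rho_j=S(x_j^\delta-x^\dagger)-\zeta .$$
Then
$$x_{j+1}^\delta=x_j^\delta-\eta_jS^*Q_{i_j}\rho_j,\qquad \bar B=\frac{S^*S}l,\qquad \|S\|^2\le\frac{\|A\|^2}{\underline r},\qquad\|\zeta\|^2\le\frac{\delta^2}{\underline r}.\tag{4.1}$$
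Also $\|\bar B\|\le\max_i\|A_i\|^2\le1/c_0$. Thus Lemma 3.1 applies on the spectra of $\bar B$ and of $K=SS^*/l$.

### 4.1. Approximation and propagation errors

**Lemma 4.1.** *For $1\le j\le k$,*
$$\|\mathbb Ex_{k+1}^\delta-x^\dagger\|^2\le cT^{-2p}+\frac{2\delta^2T}N,\qquad \|\mathbb E\rho_j\|^2\le\frac{c\,lN^{-2p}}{N+t_j}+\frac{2\delta^2}{\underline r}.$$

*Proof.* Take expectations in (4.1), using $\mathbb EQ_{i_j}=I/l$, and iterate. With $g=\sum_{j\le k}\eta_jP_{j+1}^k$, this gives
$$\begin{aligned}\mathbb Ex_{k+1}^\delta-x^\dagger&=-P_1^k(\bar B)\bar B^pw+l^{-1}g(\bar B)S^*\zeta,\\ \mathbb E\rho_j&=-SP_1^{j-1}(\bar B)\bar B^pw-P_1^{j-1}(K)\zeta.\end{aligned}\tag{4.2}$$
By Lemma 3.1, the terms containing $w$ have squared norms at most $cT^{-2p}$ and $cl(N+t_j)^{-1-2p}$, respectively. Since $0\le g\le T$ and $\lambda g\le1$, we have $\|g(\bar B)S^*\|^2=l\|\bar Bg(\bar B)^2\|\le lT$. Finally, $\|P_1^{j-1}(K)\|\le1$. □

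### 4.2. Stochastic error

Since $\rho_j=\mathbb E\rho_j+Sz_j$, subtracting the mean in (4.1) gives
$$z_{j+1}=(I-\eta_j\bar B)z_j-\eta_jS^*(Q_{i_j}-I/l)\rho_j,\qquad z_1=0 .$$
All these vectors lie in the finite-dimensional space $\operatorname{ran}S^*=\operatorname{ran}\bar B$. On this space write $\|z\|_f^2=(f(\bar B)z,z)$, where $f=f(\lambda)\ge0$ is a function on the positive eigenvalues of $\bar B$.

The last term of the recursion has mean zero given $i_1,\dots,i_{j-1}$. Bounding its variance by the uncentered second moment, we get
$$\mathbb E\|z_{j+1}\|_f^2\le\mathbb E\|z_j\|_{(1-\eta_j\lambda)^2f}^2+\frac{\eta_j^2}l\sum_{i=1}^l\mathbb E\|S^*Q_i\rho_j\|_f^2.\tag{4.3}$$
Moreover, $\|Sf(\bar B)S^*\|=l\max_\lambda\lambda f(\lambda)$ and the blocks are orthogonal. Hence
$$\frac1l\sum_{i=1}^l\|S^*Q_iv\|_f^2\le\|v\|^2\max_\lambda\lambda f(\lambda)\qquad(v\in\mathcal Y).\tag{4.4}$$

The next lemma is the main step. Its right-hand side involves only the mean iteration.

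**Lemma 4.2.** *For $s\in[0,\frac12]$ and $\nu=1+2s$,*
$$\mathbb E\|\bar B^sz_{k+1}\|^2\le c\sum_{j=1}^k\frac{\eta_j^2\,\|\mathbb E\rho_j\|^2}{(N+\tau_j)^\nu}.$$

*Proof.* Let $\Lambda=\max(2,\|A\|^2)$ and $c_1=(1+c_0)^2$. For $1\le j\le k+1$, define
$$\mu_j=\frac\Lambda{N+\tau_j},\qquad f_j(\lambda)=\frac{\min(\lambda,\mu_j)^\nu}\lambda,\qquad \Phi_j=\mathbb E\|z_j\|_{f_j}^2 .$$
Then $\Phi_1=0$. Since $\mu_{k+1}\ge\|\bar B\|$, we also have $\Phi_{k+1}=\mathbb E\|\bar B^sz_{k+1}\|^2$. The weights satisfy
$$\lambda f_{j+1}\le c_1\mu_j^\nu,\qquad \lambda\mu_j^\nu\le(\lambda^2+\mu_j^2)f_j,\qquad(1-\eta_j\lambda)f_{j+1}\le f_j.\tag{4.5}$$
The first inequality holds because $\mu_{j+1}\le(1+c_0)\mu_j$. The second holds because $\lambda\mu_j^\nu/f_j=\lambda^2\max(1,\mu_j/\lambda)^\nu$ and $\nu\le2$. For the third, $f_j=f_{j+1}$ if $\lambda\le\mu_j$, and otherwise
$$f_j/f_{j+1}\ge(\mu_j/\mu_{j+1})^2=(1-\eta_j\mu_j/\Lambda)^2\ge1-\eta_j\lambda .$$

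Apply (4.3) and (4.4) with $f=f_{j+1}$, and use $\mathbb E\|\rho_j\|^2=\|\mathbb E\rho_j\|^2+l\,\mathbb E(\bar Bz_j,z_j)$. This gives
$$\Phi_{j+1}\le\mathbb E\|z_j\|_{h_j}^2+c_1\eta_j^2\mu_j^\nu\|\mathbb E\rho_j\|^2,\qquad h_j=(1-\eta_j\lambda)^2f_{j+1}+c_1l\eta_j^2\lambda\mu_j^\nu .$$
By (4.5), $l\lambda\le\Lambda$ and $\eta_j\lambda\le1$,
$$h_j\le\big[1-\eta_j\lambda+c_1l\eta_j^2(\lambda^2+\mu_j^2)\big]f_j\le(1+\gamma_j)f_j,\qquad \gamma_j=(c_1\Lambda\eta_j-1)_++c_1l\eta_j^2\mu_j^2 .$$
Thus
$$\Phi_{j+1}\le(1+\gamma_j)\Phi_j+c_1\eta_j^2\mu_j^\nu\|\mathbb E\rho_j\|^2.$$
The first part of $\gamma_j$ vanishes for $j\ge(c_0c_1\Lambda)^{1/\alpha}$. For the second part,
$$\sum_{j=1}^kl\eta_j^2\mu_j^2\le c_0l\Lambda^2\int_0^\infty\frac{dt}{(N+t)^2}\le c_0\Lambda^2 .$$
Hence $\prod_j(1+\gamma_j)\le c$, and the lemma follows. □

### 4.3. Error estimates

*Proof of Theorem 2.4.* Put $d=\delta^2/\underline r$ and $\nu=1+2s$. Lemmas 4.1 and 4.2 give
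$$\mathbb E\|\bar B^sz_{k+1}\|^2\le\frac{cl}{N^{2p}}\sum_{j=1}^k\frac{\eta_j^2}{(N+t_j)(N+\tau_j)^\nu}+cd\sum_{j=1}^k\frac{\eta_j^2}{(N+\tau_j)^\nu}.\tag{4.6}$$
The first sum is bounded in (3.3). For $s=0$, the second is at most $c_0T/N$. Adding the squared bias from Lemma 4.1 proves (2.5).

Bounding the second sum instead by (3.1) and (3.2), with $q=a$, proves (2.4) up to a factor $L$ in the noise term when $s=0$ and $\alpha\le\frac12$.

It remains to remove this factor for $s=0$ and $\alpha<\frac12$. Since $z_j$ is linear in $(w,\xi)$, it suffices to treat $w=0$. Sum (4.3) over $j$ with $f=P_{j+1}^k$. The energy terms telescope, because $(1-\eta_j\lambda)^2P_{j+1}^k\le P_j^k$. Write $\rho_j=v+(\rho_j-v)$ with the fixed vector $v=\mathbb E\rho_{k+1}$, for which $\|v\|^2\le d$. Apply (4.4) to $v$ after summing over $j$, and to $\rho_j-v$ term by term. With Lemma 3.1, this yields
$$\mathbb E\|z_{k+1}\|^2\le2d\max_\lambda\lambda\sum_{j=1}^k\eta_j^2P_{j+1}^k+c\sum_{j=1}^k\frac{\eta_j^2}{1+\tau_j}\mathbb E\|\rho_j-v\|^2.\tag{4.7}$$
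As $j$ grows, $\eta_j$ decreases and $P_{j+1}^k$ increases. Chebyshev's sum inequality with weights $\eta_j$, followed by Lemma 3.1, bounds the maximum by $T^{-1}\sum_j\eta_j^2\le ck^{-\alpha}$.

By (4.2), $\rho_j-v=Sz_j-(P_1^{j-1}-P_1^k)(K)\zeta$. The estimate already proved gives $\mathbb E\|Sz_j\|^2\le cdL(1+t_j)^{-a}$. Since $t_{j-1}+\tau_j=T$, we also have
$$0\le P_1^{j-1}-P_1^k=P_1^{j-1}(1-P_j^k)\le\frac{\min(1,\tau_j\lambda)}{1+t_{j-1}\lambda}\le\frac{\tau_j}T .$$
By (3.1) and (3.2) with $q=2a$, the last sum in (4.7) is therefore at most
$$cd\Big(L^2T^{-\min(2a,1)}+T^{-1}\sum_{j=1}^k\eta_j^2\Big)\le cdk^{-\alpha},$$
because $\min(2a,1)>a$. □

*Proof of Theorem 2.3.* We prove the positive assertions here. Necessity is shown in Section 5.

(i) Take $b=\min(a,1)$. For $s\le\frac12$, the noise term of (2.4) is at most that of (2.2). For $s>\frac12$, use $\|\bar B^sz\|^2\le cN^{1-2s}\|\bar B^{1/2}z\|^2$. Then (2.4) persists with last term $c\delta^2/\underline r$, which again suffices.

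Let $m=\max(m_s,0)$. Since $0\le m\le1+\min(2s,b)$, the first term of (2.4) is at most
$$c\,lN^{m-1-2s-2p-b}\,k^{-\beta_s}\ln k.\tag{4.8}$$
If $m_s\ge0$, the exponent of $N$ equals $-2-2(p-p_s)\le-2$. If $m_s<0$, then $s>\frac12$ and the exponent is again at most $-2$. As $lN^{-2}\le\underline r^{-2}$, we obtain (2.2).

(ii) Up to a constant, the last term of (2.5) is $R=lN^{-2p-b}/(N+T)$. If $p\le\frac12$, then $R\le N^{1-2p}/(N+T)\le T^{-2p}$. If $p>\frac12$, put
$$\theta=\frac{2p-1}{2p-m_0}\in(0,1].\tag{4.9}$$
The hypothesis reads $2p+a\ge2\theta$. Since $2\theta-2p<1$, there is $b\in(0,1)$ with $2\theta-2p\le b\le a$. For this $b$,
$$R\le\underline r^{-2\theta}T^{-1}=(T^{-2p})^{1-\theta}(\underline r^{-2}T^{-m_0})^\theta\le T^{-2p}+\underline r^{-2}T^{-m_0}.$$
In both cases (2.3) follows.

(iii) The exponent of $N$ in (4.8) is never positive, and $R\le l/T$. Now use $l\le n^2/\underline r^2$. If $(s,\alpha)=(0,\frac12)$ and $\delta\le1$, the noise term of (2.4) is at most $cn\underline r^{-2}k^{-\beta_0}\ln k$. □

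## 5. Counterexamples

Both examples have $\mathcal X=\mathbb R^2$, $l=2$, $r_1=r_2=r$, $c_0=1$ and $w=(1,0)$. Thus $N=2r$. Choose unit vectors $v_i\in\mathcal Y_i$ and an index $k$ with $T\ge N$, and put $\varepsilon^2=N/(2T)$. Write $x=(x',x'')$ and $x^\dagger-x_j^\delta=(X_j,Y_j)$. In both examples $\|A\|=1$ and all assumptions of [1] hold.

### 5.1. The restrictions on the source exponent

Let $\delta=0$ and
$$A_1x=\frac{x'+\varepsilon x''}{\sqrt2}\,v_1,\qquad A_2x=\frac{x'-\varepsilon x''}{\sqrt2}\,v_2 .$$
Then $\bar B=\operatorname{diag}(\frac1N,\frac1{2T})$ and $\mathbb EY_j=0$. Whenever $t_j\le N/2$, we have $\mathbb EX_j=N^{-p}P_1^{j-1}(1/N)\ge N^{-p}/2$. Moreover,
$$Y_{j+1}=\Big(1-\frac{\eta_j}{2T}\Big)Y_j\pm\frac{\varepsilon\eta_j}NX_j,$$
with a fair sign independent of the past. Since $P_{j+1}^k(\frac1{2T})\ge\frac12$, it follows that
$$\mathbb EY_{k+1}^2\ge\frac{\varepsilon^2}{4N^2}\sum_{j=1}^k\eta_j^2\,\mathbb EX_j^2\ge\frac{N^{-1-2p}}{32T}\sum_{t_j\le N/2}\eta_j^2 .$$
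The last sum is at least $\eta_1^2=1$. It is also at least $N^{1-a}/4$, because these step sizes satisfy $\eta_j\ge t_j^{-a}\ge N^{-a}$ and add up to at least $N/4$. Consequently,
$$\mathbb E\|\bar B^sz_{k+1}\|^2\ge(2T)^{-2s}\,\mathbb EY_{k+1}^2\ge2^{-7-2s}N^{-2p-\min(a,1)}T^{-1-2s}.\tag{5.1}$$

Let $r\to\infty$ with $T\asymp N$. The ratio of (5.1) to the right-hand side of (2.2) is of order $N^{2(p_s-p)}/\ln N$. Hence (2.2) fails for $p<p_s$.

If the condition in Theorem 2.3(ii) fails, then $p>\frac12$ and $2p+a<2\theta\le2$, with $\theta$ as in (4.9). In particular, $a<1$ and $p<1$. Let $r\to\infty$ with $T\asymp N^{2/(2p-m_0)}$, which is compatible with $T\ge N$. The right-hand side of (2.3) is then $O(N^{-2\theta}T^{-1}\ln N)$. By (5.1), the left-hand side is at least $2^{-7}N^{-2p-a}T^{-1}$. Hence (2.3) fails.

For example, both estimates fail for $\alpha=\frac14$, $p=\frac23$, $s=0$.

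### 5.2. The logarithm at $(s,\alpha)=(0,\frac12)$

Let $\alpha=\frac12$, $A_1x=x'v_1$, $A_2x=\varepsilon x''v_2$ and $\xi=\delta v_2$. If $\chi_j$ is the indicator of $\{i_j=2\}$, then
$$Y_{k+1}+\frac\delta\varepsilon=\frac\delta\varepsilon\prod_{j=1}^k\Big(1-\frac{\chi_j\eta_j}T\Big).$$
The factors are independent, with variances $\eta_j^2/(4T^2)$. Their means lie in $(0,1]$ and have product at least $\frac12$. The variance of the product is therefore at least a quarter of the sum of the variances. Since $T\le2\sqrt k$,
$$\mathbb E\|z_{k+1}\|^2\ge\frac{\delta^2}{16\varepsilon^2T^2}\sum_{j=1}^k\frac1j\ge\frac{\delta^2}{32r}k^{-1/2}\ln k .$$
This contradicts (2.2) when $k\to\infty$ and $r\delta^2\to\infty$. Taking $\delta=1$ and $r\to\infty$ gives the exception in Theorem 2.3(i). Taking $r=1$ and $\delta\to\infty$ shows that the bound on $\delta$ in (iii) is needed. This completes the proof of Theorem 2.3. □
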